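# Truly Subcubic Estimation of Product-Form Multi-Task Diffusion in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that advertises $n_T$ tasks on a directed network with $n$ users and $m$ edges must estimate how far each task spreads from each seed set. We show that much of this work can be shared among tasks. We build oracles with relative error $\varepsilon$ and any prescribed inverse-polynomial additive error. Suppose each diffusion probability is the product of a tie strength and the receiver's interest in the task. Then an oracle for $n$ tasks can be built in $\tilde O(n^{2.686}\varepsilon^{-3})$ time, although the multi-layer graph can have $\Theta(n^3)$ edges. The same bound holds for approximating all pairwise connection probabilities of a directed network that are at least $1/\mathrm{poly}(n)$. If each task only rescales the tie strengths by one parameter, and qualities are constant on each of $n_A$ sub-areas, then $\tilde O(n_A\sqrt n(n+m)\varepsilon^{-3})$ time suffices for any number of tasks. The proofs combine a gluing inequality for directed percolation with batched neighbor listing. For small bids and an optimum of at least $1/\mathrm{poly}(n)$, the oracles give a truthful auction with ratio close to $1-1/e$ under a budget on the winning bids.

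## I. Introduction

A Mobile Crowdsourcing (MCS) platform with few workers can enlarge its pool by paying registered users to spread tasks through a social network. Guo, Ni, Wu and Du [1] formalized this as Multi-Task Diffusion Maximization (MT-DM). Each task has its own diffusion probabilities and location-dependent qualities, and a reverse auction selects the seeds. Every step of the auction needs values of a #P-hard function.

Two features make these values expensive to estimate. First, only registered users can be seeds, and their value may come from rare events. Suppose they are isolated from a strongly connected region of $n/2$ nodes, with all qualities and probabilities equal to one. The reverse sampling used in [1] then needs $\Omega(n)$ samples to meet a given registered user, and half of the samples traverse the whole region. Second, the model has one copy of the network per task. Even a linear-time method for one task would take $\Theta(n^3)$ time for $n$ tasks on a dense network.

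We address both difficulties. Let $M$ be the time to multiply an $n\times n$ matrix by an $n\times n_T$ matrix. Our oracles estimate the value of any fixed seed set for any task, with relative error $\varepsilon$ and additive error $\zeta$. Their cost is polylogarithmic in $1/\zeta$.

| Probability of edge $(u,v)$ for task $j$ | Qualities in $[0,1]$ | Construction time |
|---|---|---|
| arbitrary | arbitrary | $\tilde O(n_T(n+m)\varepsilon^{-2})$ |
| $a_{uv}r^j_v$ | arbitrary | $\tilde O(n\sqrt{n_TM}\,\varepsilon^{-3})$ |
| $a_{uv}\theta_j$ | constant on $n_A$ sub-areas | $\tilde O(n_A\sqrt n(n+m)\varepsilon^{-3})$ |

The second row is the main result, and it improves on the first for dense networks. For constant $\varepsilon$ it is $n^{2+o(1)}\sqrt{n_T}$ when $n_T\le n^{0.32}$, and $\tilde O(n^{2.686})$ when $n_T=n$. Any truly subcubic bound of this kind implies truly subcubic Boolean matrix multiplication. The third row covers the simulation model of [1] and does not depend on $n_T$.

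With one task per target node, we obtain a truly subcubic approximation of all-pairs network reliability for values that are at least $1/\mathrm{poly}(n)$. We know of no earlier subcubic bound for this problem. The oracles also support the greedy auction of [1], at an extra cost polynomial in the maximum number of winners.

**Organization.** Section II reviews earlier work and Section III defines the problem. Section IV reduces the auction to an oracle. Section V develops the estimator, Section VI proves the main theorem, and Section VII concludes.

## II. Related Work

*Information Diffusion in Social Networks.* Kempe *et al.* [2] formulated influence maximization. Reverse sampling [3] and its successors, most recently [4], solve it quickly when every node is a possible seed and all nodes have equal value. Cohen *et al.* [5] build influence oracles from a given collection of realizations. Sadeh *et al.* [6] point out that a relative estimate for one node can need $\Omega(n)$ simulations. Guo *et al.* [1] extend reverse sampling to several tasks.

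*Network Reliability.* Feng, Fu and Guo [7] recently gave an approximation scheme for two-terminal reliability. It takes $\tilde O(nm\varepsilon^{-2})$ time on directed graphs and $\tilde O(m+n^2\varepsilon^{-2})$ time on undirected graphs, however small the answer is. Running it from every node of a dense directed graph takes $\tilde O(n^4\varepsilon^{-2})$ time. Our single-task sampler follows their design. Saved search states, pilot passes, deferred nodes and the prediction martingale all appear in [7].

*Gluing Inequalities.* Kozma and Nitzan [8] conjectured that undirected percolation satisfies
$$\Pr[s\leftrightarrow t]\ge\Pr[s\leftrightarrow X]\min_{v\in X}\Pr[v\leftrightarrow t].$$
This was proved in 2026; see [9] and its references. We need a directed version, which we prove with a logarithmic loss.

The closest work is [7], and we go beyond it in three ways. (1) The gluing inequality reduces the number of samples per node to a polylogarithmic number, for inverse-polynomial values. (2) The samples answer queries for arbitrary seed sets. (3) The searches of different tasks share their accesses to the network. For (3) we use two known ideas: finding witnesses by random isolation [12], [13], and alternating fast matrix products with direct corrections [14].

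## III. System Models & Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the Independent Cascade model, each edge is *live* independently with its given probability. We write $S\to X$ if a live path, possibly of length zero, leads from $S$ to $X$.

Let $\varepsilon,\zeta,\delta\in(0,1/2]$ and $\lambda=\lceil C\ln(nn_T/(\varepsilon\zeta\delta))\rceil$, where $C$ is a sufficiently large constant. The notation $\tilde O$ hides powers of $\lambda$. Arithmetic, logarithms, exponentials and uniform random draws have unit cost.

We take $M\ge\max\{n^2,nn_T\}$. By [11], $M=O(n^{2.372})$ for $n_T=n$, and $M=n^{2+o(1)}$ for $n_T\le n^{0.32}$.

We use three standard inequalities.

* **Bernstein.** If $\Xi$ is a sum of independent indicators and $0<\eta\le1$, then with probability at least $1-2e^{-\lambda}$,
$$|\Xi-\mathbb E\Xi|\le\eta\,\mathbb E\Xi+2\lambda/\eta.\tag{1}$$
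* **Reimer [10].** A set of edges *certifies* an event in a realization if every realization that agrees on those edges belongs to the event. Let $\mathcal A\square\mathcal B$ be the event that $\mathcal A$ and $\mathcal B$ have disjoint certificates. For arbitrary events, $\Pr[\mathcal A\square\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$.
* **Freedman [16].** Suppose martingale differences have absolute value at most $\eta$. The probability that their sum is at most $-x$ while their conditional variances sum to at most $y$ is at most $\exp(-x^2/(2y+2\eta x/3))$.

### B. Tasks and the Reverse Auction

Task $j$ has edge probabilities $w^j_{uv}$ and qualities $q_j:V\to[0,1]$. Its value from seed set $S$ is
$$\sigma_j(S)=\sum_{v\in V}q_j(v)\Pr\nolimits_j[S\to v].$$

**Definition 1.** The tasks have *product form* if $w^j_{uv}=a_{uv}r^j_v$ for given numbers $a_{uv},r^j_v\in[0,1]$. They are *one-parameter* tasks if $w^j_{uv}=a_{uv}\theta_j$ with $\theta_j\in[0,1]$, and each $q_j$ is constant on each of $n_A$ fixed sub-areas that partition $V$.

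Product form allows each task to be confined to its own region, by setting $r^j_v=0$ elsewhere.

Each registered user $i\in V_R\subseteq V$ claims a task set $T_i$, has a private cost, and submits a bid $b_i$. As in [1], the sets $T_i$ are taken to be truthful and the budget $D$ constrains the winning bids. Omitting the normalization $1/n_T$, the objective is
$$f(S)=\sum_j\sigma_j(S^j),\qquad S^j=\{i\in S:j\in T_i\}.$$
Let $B=\sum_i|T_i|$. Let $\mathrm{OPT}$ be the largest value of a set whose total cost is at most $D$.

### C. Problem Definition

**Problem 1.** Build an *$(\varepsilon,\zeta,\delta)$-oracle*. This is a random data structure with a deterministic query procedure. For each fixed task $j$ and set $S\subseteq V$, its answer must satisfy
$$|\hat\sigma_j(S)-\sigma_j(S)|\le\varepsilon\sigma_j(S)+\zeta$$
with probability at least $1-\delta$.

**Theorem 1.** *One $(1/4,1/4,1/(3nn_T))$-oracle for product-form tasks on $2n$ nodes, together with $nn_T$ singleton queries, computes the Boolean product of an $n\times n$ matrix and an $n\times n_T$ matrix with probability at least $2/3$.*

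*Proof.* Given matrices $P$ and $Q$, create nodes $u_i,x_k$ and put $a_{u_ix_k}=P_{ik}$. Set $r^j_v=1$, $q_j(u_i)=0$ and $q_j(x_k)=Q_{kj}$. Then $\sigma_j(\{u_i\})=\sum_kP_{ik}Q_{kj}$. An accurate answer exceeds $1/2$ exactly when this integer is positive. ∎

## IV. Incentive Mechanism for MT-DM

In this section, costs and bids lie in a public interval $[D/K,\alpha D]$, where $K$ is an integer and $\alpha\le1$. We also assume $\mathrm{OPT}\ge n^{-c}$ for a known constant $c$.

### A. Mechanism Design

We use the greedy rule of [1] with a fresh oracle at each step. Put
$$\varepsilon'=\frac{\varepsilon}{8K},\qquad \zeta=\frac{\varepsilon'n^{-c}}{2n_T+1}.$$
Before reading the bids, build $K$ independent $(\varepsilon',\zeta,\delta/(2KB))$-oracles. The $k$th oracle defines
$$g_k(i\mid S)=\max\Big\{\zeta,\ \sum_{j\in T_i}\big(\hat\sigma_j(S^j\cup\{i\})-\hat\sigma_j(S^j)\big)\Big\}.$$

Start with $S=\emptyset$. At step $k=1,\dots,K$, choose the remaining user who maximizes $g_k(i\mid S)/b_i$, breaking ties in a fixed order. Add this user if the bid fits the remaining budget. Stop if it does not, or if no user remains.

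To pay a winner $i$, repeat the selection without $i$. For each step $k$ reached, including the stopping step, let $S_k$ be the set at its start. Let $\rho_k$ be the best ratio at that step, with $\rho_k=0$ if nobody remains. Reading division by zero as $+\infty$, pay
$$p_i=\max_k\ \min\Big\{\frac{g_k(i\mid S_k)}{\rho_k},\ D-\sum_{l\in S_k}b_l\Big\}.$$
Selection and payments use $O(K^2B)$ queries on sets of size at most $K$.

### B. Mechanism Analysis

**Lemma 1.** *For every outcome of the oracles, the mechanism is truthful and individually rational.*

*Proof.* Until $i$ is chosen, the run agrees with the run without $i$. The remaining budget only decreases. Hence $i$ wins exactly when, at some step of that run, it beats the best competitor and its bid fits. So $i$ wins with bids below $p_i$ and loses with bids above $p_i$. Since $p_i$ does not depend on $b_i$, bidding the true cost is optimal and gives nonnegative utility. ∎

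**Lemma 2.** *Under truthful bids, $f(S)\ge(1-1/e-\alpha-\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* The selection queries at step $k$ are independent of oracle $k$, so all of them are accurate with probability at least $1-\delta$. We have $f(S)\le\mathrm{OPT}$ and $f(S\cup\{i\})\le2\,\mathrm{OPT}$. Therefore each estimated gain has error at most $\beta=4\varepsilon'\mathrm{OPT}$.

An optimal set has at most $K$ users. By submodularity of $f$, the chosen ratio is at least $(\mathrm{OPT}-f(S)-K\beta)/D$. Since $b_i/D\ge1/K$, the true gain is at least
$$\frac{b_i}{D}\big(\mathrm{OPT}-2K\beta-f(S)\big).$$
Induction gives $f(S)\ge(1-e^{-\sum_{i\in S}b_i/D})(1-\varepsilon)\mathrm{OPT}$. At termination, either all users are selected or the winning bids total at least $(1-\alpha)D$. ∎

## V. Diffusion Function Estimation

### A. A Directed Gluing Inequality

Fix a sink $t$ and write $p(S)=\Pr[S\to t]$. The next theorem says that a set which rarely reaches $t$ also rarely reaches the nodes that are well connected to $t$.

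**Theorem 2.** *In any finite directed graph with independent edges, let $X\neq\emptyset$ and suppose $p(v)\ge\beta$ for all $v\in X$. Then for every $S$,*
$$\beta\Pr[S\to X]\le(1+\ln|X|)\,p(S).$$

*Proof.* Add a source $s$ with edges of probability one to $S$. Fix a linear order $\prec$ on $X$. For $v\in X$, let $\mathcal A_v$ be the event that $v$ is the least node of $X$ reachable from $s$. Put
$$\mathcal F_v=\{\{s,v\}\to t\},\qquad \mathcal W_v=\mathcal F_v\setminus(\mathcal F_v\square\mathcal A_v^c).$$
Reimer's inequality gives
$$\Pr[\mathcal W_v]\ge\Pr[\mathcal F_v]\Pr[\mathcal A_v]\ge\beta\Pr[\mathcal A_v].\tag{2}$$

On $\mathcal W_v$ we have $s\to v$. Otherwise the dead edges would certify $\mathcal A_v^c$, while a live path would certify $\mathcal F_v$. Hence $\mathcal W_v$ also implies $s\to t$.

Consider any realization with $s\to t$, and fix a simple live $s$–$t$ path $P$. Let $e_1,\dots,e_r$ be the edges common to all live $s$–$t$ paths, in their order on $P$. Let $C_i$ be the set reachable from $s$ without $e_i$. Put $C_0=\emptyset$, and let $C_{r+1}$ be the whole reachable set.

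The edge $e_i$ is the only live edge leaving $C_i$. The part of $P$ before $e_i$ lies in $C_i$, and the part after it lies outside. A path from $s$ that avoids $e_i$ therefore also avoids $e_{i+1}$, so the sets $C_i$ are nested. For reachable $v$, let $i(v)$ be the least index with $v\in C_{i(v)}$.

*Claim: on $\mathcal W_v$, the node $v$ is the least element of $C_{i(v)}\cap X$.*

Suppose instead that $y\prec v$ and $k=i(y)\le i(v)$. Let $z$ be the head of $e_{k-1}$, or $z=s$ if $k=1$. Every live path from $s$ to $v$ passes through $z$.

Let $H$ be the live graph with $C_{k-1}$ deleted. A simple live path from $s$ that ends outside $C_{k-1}$ passes through $z$ and then stays in $H$. Thus in $H$ the node $z$ reaches $t$, and it reaches $y$ by a path inside $C_k$.

An edge that separates $z$ from $t$ in $H$ must be some $e_i$ with $i\ge k$. Its head is outside $C_k$, so it does not separate $z$ from $y$. Join $t$ and $y$ to a new sink by one edge each. Menger's theorem then gives edge-disjoint paths in $H$ from $z$ to $t$ and from $z$ to $y$.

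Prefix the first path with the part of $P$ from $s$ to $z$, and call the result $P'$. It certifies $\mathcal F_v$ and is edge-disjoint from the path to $y$. Changing the states of edges of $P'$ can only delete live edges. After any such change, $s\to v$ still implies $s\to z\to y$, so $\mathcal A_v$ fails. The edges outside $P'$ therefore certify $\mathcal A_v^c$. This contradicts $\mathcal W_v$ and proves the claim.

Now choose $\prec$ uniformly at random. The sets $C_i$ do not depend on it. For a fixed realization with $s\to t$, the expected number of events $\mathcal W_v$ that hold is at most
$$\sum_{v\in C_{r+1}\cap X}\frac1{|C_{i(v)}\cap X|}\le1+\ln|X|.$$
Indeed, if these nodes are listed by increasing $i(v)$, the $k$th denominator is at least $k$. Finally, sum (2) over $v$, average over $\prec$, and use $\sum_v\Pr[\mathcal A_v]=\Pr[S\to X]$. ∎

### B. Sampling One Task

Fix a task and omit its index. Put
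$$\eta=\frac{\varepsilon}{10},\quad \rho=\frac\eta n,\quad \Lambda=\Big\lceil\log_2\frac{4n}{\rho\zeta}\Big\rceil,\quad \kappa=1+\ln(n+1),\quad N=\Big\lceil\frac{64\kappa\Lambda\lambda}{\eta^2}\Big\rceil.$$
Thus $N=\tilde O(\varepsilon^{-2})$.

Add a sink $t$ and, for every $v$, an edge $(v,t)$ of probability $\rho q(v)$. These probabilities sum to at most $\eta$. Conditioning on the nodes reached in $G$ gives
$$(1-\eta)\rho\,\sigma(S)\le p(S)\le\rho\,\sigma(S).\tag{3}$$

The sampler works in stages and maintains *resolved* sets $X_0\subseteq X_1\subseteq\cdots$. A *record* is a weighted pair $(Z,x)$, where $Z$ is a set of discovered nodes and $x\in Z$.

A *stage-$\ell$ run* from $(Z,x)$ is a reverse search that works on its own copy of $Z$ and begins by expanding $x$. To *expand* $y$, flip fresh coins for all edges $(u,y)$ with $u\notin Z\cup X_\ell$. The tails of the live edges join $Z$ and wait to be expanded. The run ends when no node is waiting. Its *trace* is the set of newly discovered nodes, whose distribution does not depend on the order of expansion.

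**Algorithm 1.** Start with $X_0=\{t\}$ and the record $(\{t\},t)$ of weight one. For $\ell=0,\dots,\Lambda-1$:

1. *Pilot pass.* From each record of weight $w$, make $wN2^\ell$ independent stage-$\ell$ runs. For $S$ disjoint from $X_\ell$, count the runs whose initial set $Z$ misses $S$ and whose trace meets $S$. Define $\hat p_\ell(S)$ as this count divided by $N2^\ell$.
2. Set $X_{\ell+1}=X_\ell\cup\{v\notin X_\ell:\hat p_\ell(v)\ge2^{-\ell-1}\}$.
3. *Second pass.* Repeat all the runs with fresh coins. Expand a waiting node of $X_{\ell+1}$ only when no node outside $X_{\ell+1}$ is waiting. Just before expanding such a node $y$, store the current pair $(Z,y)$ with weight $2^{-\ell}/N$.

All records are kept. New records are first used in the next stage.

Fix $S\subseteq V$. Let $h_\ell(Z,x)$ be zero if $Z$ meets $S$. Otherwise let it be the probability that the stage-$\ell$ trace from $(Z,x)$ meets $S$.

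**Lemma 3.** *Suppose $S\cap X_{\ell+1}=\emptyset$, and let $\varphi=\Pr[S\to X_{\ell+1}]$. Let a second-pass run start from $(Z_0,y_0)$ and store $(Z_1,y_1),(Z_2,y_2),\dots$. Put $A=\sum_{i\ge0}h_{\ell+1}(Z_i,y_i)$. If $|\tau|\varphi\le1/2$, then*
$$\mathbb E e^{\tau A}\le\exp\big((\tau+2\tau^2\varphi)\,h_\ell(Z_0,y_0)\big).$$

*Proof.* Let phase $i$ begin with the expansion of $y_i$ and end when no node outside $X_{\ell+1}$ is waiting. Given the history, the nodes outside $X_{\ell+1}$ discovered in this phase are distributed as a stage-$(\ell+1)$ trace from $(Z_i,y_i)$. So $A_i=h_{\ell+1}(Z_i,y_i)$ is the conditional probability that the discovered set first meets $S$ during phase $i$. Put $A_i=0$ if there is no such phase. It follows that $\mathbb EA=h_\ell(Z_0,y_0)$.

At the start of a phase, every node still to be expanded lies in $X_{\ell+1}$. Discovering a node of $S$ later requires a live path of unflipped edges from $S$ to $X_{\ell+1}$. Hence the conditional expectation of $\sum_{i'\ge i}A_{i'}$ at the start of phase $i$ is at most $\varphi$.

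We now use the classical energy argument [17]. We have
$$A^r\le r!\sum_{i_1\le\dots\le i_r}A_{i_1}\cdots A_{i_r}.$$
Conditioning successively, starting from the last index, gives $\mathbb EA^r\le r!\varphi^{r-1}\mathbb EA$. The exponential series then yields $\mathbb Ee^{\tau A}\le1+(\tau+2\tau^2\varphi)\mathbb EA$. ∎

Call $X_\ell$ *good* if
$$\{v:p(v)\ge2^{1-\ell}\}\subseteq X_\ell\subseteq\{v:p(v)\ge2^{-1-\ell}\}.$$

**Lemma 4.** *For fixed $S$, the following hold except with probability $O(n\Lambda)e^{-\lambda}$.*

1. *Every $X_\ell$ is good.*
2. *Whenever $\ell<\Lambda$ and $S\cap X_\ell=\emptyset$,*
$$|\hat p_\ell(S)-p(S)|\le3\eta\,p(S)+\eta2^{-\ell-5}.\tag{4}$$
3. *Every node belongs to at most $34N$ traces in total.*

*Proof.* Write $p=p(S)$. Let $Y_\ell$ be the weighted sum of $h_\ell$ over the records present at the start of stage $\ell$. Then $Y_0=p$. If $S$ misses $X_{\ell+1}$, then $Y_{\ell+1}$ equals $2^{-\ell}/N$ times the sum of $A$ over the second-pass runs. When $p=0$ these quantities all vanish, so assume $p>0$.

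Freeze $Y$ at the first $\ell$ for which $X_{\ell+1}$ is not good, or $X_{\ell+1}$ meets $S$, or $|Y_\ell-p|>\eta p$. This decision is known before the second pass of stage $\ell$.

Before freezing, Theorem 2 gives $2^{-\ell}\varphi/N\le d$, where $d=4\kappa p/N$. The runs are conditionally independent and $Y_\ell\le2p$. By Lemma 3,
$$\mathbb E\big[e^{\tau(Y_{\ell+1}-Y_\ell)}\mid\text{history}\big]\le e^{4\tau^2dp}\qquad\text{for }|\tau|d\le1/2.$$
Take $\tau=\pm\eta/(8d\Lambda)$ and apply Markov's inequality after $\Lambda$ stages. The frozen process ends outside $(1\pm\eta)p$ with probability at most
$$2\exp\big(-\eta^2N/(64\kappa\Lambda)\big)\le2e^{-\lambda}.$$

Given the records, the pilot count is a sum of independent indicators with mean $N2^\ell Y_\ell$. Since $2\lambda/\eta\le\eta N/32$, inequality (1) and $|Y_\ell-p|\le\eta p$ imply (4).

Apply both bounds to $S$ and to every singleton, at every stage. The set $X_0$ is good. If $X_0,\dots,X_\ell$ are good, then (4) holds for each $v\notin X_\ell$. Such a node is selected if $p(v)\ge2^{-\ell}$, and rejected if $p(v)<2^{-\ell-2}$. So $X_{\ell+1}$ is good, and statements 1 and 2 follow by induction.

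For $v\notin X_\ell$, the expected number of traces containing $v$ in either pass is at most $2N2^\ell p(v)$. By (1) with $\eta=1$, the actual number is at most $4N2^\ell p(v)+2\lambda$. Goodness gives $\sum_{\ell:v\notin X_\ell}2^\ell p(v)\le4$. The total over both passes and all stages is at most $32N+4\lambda\Lambda\le34N$. ∎

We abort a task as soon as statement 3 is violated. An aborted task answers zero.

The sampler needs only one kind of access to the network. A *request* $(x,U,\mu)$ flips $\mu$ independent copies of each edge from $U$ into $x$, and returns the live copies.

**Lemma 5.** *Algorithm 1 yields an $(\varepsilon,\zeta,\delta/2)$-oracle for one task, with size $\tilde O(nN)$ and query time $\tilde O(|S|N)$. It makes $O(N\Lambda)$ requests at each node, with total output $O(nN)$, and does $\tilde O(nN)$ other work.*

*Proof.* One request performs the first expansion of all runs from a record, with $U=V\setminus(Z\cup X_\ell)$. Runs with an empty trace need no further work. Every other expansion is a request with $\mu=1$. Each returned copy adds one node to one trace.

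A node lies in $O(N)$ traces and so heads $O(N)$ records. Each record causes two requests per stage. This proves the bounds on requests.

Store the discovered sets in a *version tree*. Its root is $\{t\}$, and each discovery creates a child labeled by the new node. Each label occurs $O(N)$ times. Persistent search trees support membership tests in logarithmic time.

To answer a query $S$, find the first $\ell$ with $S\cap X_{\ell+1}\ne\emptyset$ and return $\hat p_\ell(S)/\rho$. Here $p(S)\ge2^{-\ell-2}$, so (3) and (4) give relative error at most $\varepsilon$. If there is no such $\ell$, return zero. In that case $p(S)\le n2^{1-\Lambda}$, and hence $\sigma(S)\le\zeta$.

The count defining $\hat p_\ell(S)$ is the number of stage-$\ell$ pilot versions that have a label in $S$ and no proper ancestor with a label in $S$. We find them by sorting the precomputed depth-first intervals of the $O(|S|N)$ versions with labels in $S$. ∎

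A request can be served by scanning the in-edges of $x$ and using geometric jumps between live copies. This costs $\tilde O(N(n+m))$ per task. The scans are the only part of the cost that depends on $m$.

### C. Sharing the Network Among Tasks

Requests are adaptive, and different tasks exclude different sets of nodes. A single matrix product therefore cannot serve them all. We first solve the underlying listing problem.

**Lemma 6.** *Let $g$ directed graphs on $V$ be given by adjacency matrices. Each of $n_T$ clients grows a forest of subsets of $V$ with at most $\Lambda$ roots. A child is obtained from its parent by deleting at most one element. A client may adaptively ask for the in-neighbors of a node $x$, in a specified graph, that belong to a specified set of its forest.*

*Suppose $L\ge n\Lambda$ bounds each client's number of sets, number of questions, and total answer length. Then all clients can be served in $\tilde O(L\sqrt{g\,n_TM})$ time. All answers are correct except with probability $n_TL2^{-\lambda}$.*

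*Proof.* Put $\Delta=\lceil\sqrt{gM/n_T}\rceil$. If $\Delta>n$, scanning $V$ for every question meets the bound. Assume $\Delta\le n$, and identify $V$ with $\{1,\dots,n\}$.

*Sketches.* For each power of two $s\le n/\Delta$, choose $\lambda$ independent random maps from $V$ to $2s$ buckets. The *scale-$s$ sketch* of $U$ has two entries for each graph, node $x$, map and bucket. They are the number and the sum of the in-neighbors of $x$ that lie in both $U$ and that bucket.

The scale-one sketch gives the exact length of an answer. If this length is at most $s$, each element is alone in its bucket with probability at least $1/2$ under each scale-$s$ map. The buckets with count one then reveal the answer, missing a given element with probability at most $2^{-\lambda}$.

We return answers in sorted order. The execution with correct answers does not depend on the maps, so a union bound over that execution gives the stated error probability.

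The sketch is a linear function of the indicator vector of $U$. Its matrix has $\tilde O(gsn)$ rows, $n$ columns, and entries of $O(\log n)$ bits. Thus one *batch*, which computes scale-$s$ sketches of up to $n_T$ sets, takes $\tilde O(gsM)$ time.

*Checkpoints.* A *scale-$s$ checkpoint* is a set whose scale-$s$ sketch has been stored. Suppose a question needs entries of the scale-$s$ sketch of $U$. Look for a checkpoint among $U$ and its ancestors within distance $2s\Delta$. If there is none, the client waits for one to be made at the ancestor at distance $s\Delta$, or at the root if that is nearer.

Given the checkpoint, copy the entries for the required graph and node, and subtract the contributions of the deleted elements. This takes $\tilde O(s\Delta)$ time.

For each question, do this first at scale one. Then do it at the least scale that is at least the answer length. If that scale would exceed $n/\Delta$, scan $V$ instead. An answer of length $k$ costs $\tilde O((k+1)\Delta)$, for a total of $\tilde O(n_TL\Delta)$.

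*Number of checkpoints.* Charge a non-root checkpoint to the $s\Delta$ sets below it on the path to the set that caused it. For a fixed client and scale, these paths are disjoint. Indeed, if a later path met an earlier one, the later question would already have had an ancestor checkpoint within distance $2s\Delta$. A client therefore needs at most
$$L/(s\Delta)+\Lambda\le2L/(s\Delta)$$
checkpoints at scale $s$.

*Scheduling.* Run every client until it finishes or waits. Serve the scale with the most waiting clients in one batch, and repeat.

Consider the period in which the number of unfinished clients lies in $(k/2,k]$. Every batch serves $\Omega(k/\log n)$ clients, and these clients need at most $2kL/(s\Delta)$ scale-$s$ checkpoints altogether. So the period has $\tilde O(L/(s\Delta))$ batches at scale $s$. Summing over the logarithmically many periods and scales, all batches cost $\tilde O(gLM/\Delta)$.

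The total time is $\tilde O(n_TL\Delta+gLM/\Delta)$, which is the claimed bound. ∎

It remains to turn random requests into questions about a few fixed graphs. The coins must be independent within each task, but different tasks may share them.

**Lemma 7.** *For product-form tasks, Algorithm 1 can be executed for all tasks in $\tilde O(N^{3/2}n\sqrt{n_TM})$ time, with additional failure probability at most $\delta/2$.*

*Proof.* Each task makes only $2\Lambda$ requests at its sink, and we serve these by scanning. Let $Q=O(N\Lambda)$ bound its number of requests at any other node.

For each $k\le Q$ and each power of two $\gamma\in[1/n,2N2^\Lambda]$, draw a graph $G_{\gamma,k}$ that contains each edge $(u,x)$ independently with probability $\min\{1,\gamma a_{ux}\}$. There are $g=\tilde O(N)$ such graphs.

Let $(x,U,\mu)$ be the $k$th request of task $j$ at $x$. Let $\gamma$ be the least power of two that is at least $\max\{\mu r^j_x,1/n\}$. The probability that some copy of $(u,x)$ is live is
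$$\pi_u=1-(1-a_{ux}r^j_x)^\mu.$$
It lies between $\frac12\min\{1,\mu a_{ux}r^j_x\}$ and $\min\{1,\mu a_{ux}r^j_x\}$. Therefore
$$\pi_u\le\min\{1,\gamma a_{ux}\}\le4\pi_u+2/n.\tag{5}$$

List the in-neighbors of $x$ in $G_{\gamma,k}$ that belong to $U$. Keep each listed $u$ with probability $\pi_u/\min\{1,\gamma a_{ux}\}$. For each kept node, generate its live copies conditional on there being at least one. A truncated geometric draw gives the first copy, and geometric jumps give the rest.

Task $j$ has never used the in-edges of $x$ in $G_{\gamma,k}$ before. Its request therefore has exactly the required distribution given its own history.

By (5), the expected number of listed nodes is at most four times the expected number kept, plus two. Two applications of (1) show that the number listed is $O(\text{number kept}+\lambda)$, except with probability $4e^{-\lambda}$. By Lemma 5 and a union bound, every task has total list length $\tilde O(nN)$. We abort a task that exceeds this quota.

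For the forest, use one copy of the version tree per stage. In the copy for stage $\ell$, version $Z$ represents $V\setminus(Z\cup X_\ell)$. Lemma 6 now applies with $L=\tilde O(nN)$. Its time bound also covers drawing the graphs and all other work. The failure probabilities total at most $\delta/2$ when $C$ is large enough. ∎

### D. One-Parameter Tasks

Write $\Pr_\theta$ for the model with probabilities $\theta a_{uv}$. The next proof uses an exploration martingale in the style of [15].

**Lemma 8.** *There is an explicit set $\Theta$ of $\tilde O(\sqrt n/\varepsilon)$ values such that every $\theta\in[0,1]$ can be rounded to some $\theta'\in\Theta$ satisfying, for all $S$ and $v$,*
$$\big|\Pr\nolimits_{\theta'}[S\to v]-\Pr\nolimits_\theta[S\to v]\big|\le\varepsilon\Pr\nolimits_\theta[S\to v]+\zeta/n.$$

*Proof.* First move $\theta$ into $[\zeta',1-\zeta']$, where $\zeta'=\zeta/(4n^3)$. By coupling the edges, this changes each probability by at most $\zeta/(4n)$.

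Put $\nu=\varepsilon/(8\sqrt{\lambda(n+\lambda)})$. Round $\ln(\theta/(1-\theta))$ down to a multiple of $\nu/2$. There are $\tilde O(\sqrt n/\varepsilon)$ possible results $\theta'$, and $\tau=1-\theta'/\theta$ satisfies $0\le\tau\le\nu(1-\theta)$.

Explore forward from $S$ under $\Pr_\theta$, flipping only edges into undiscovered nodes. Let $I_i$ be the $i$th outcome and $w_i\le\theta$ its conditional success probability. There are at most $n$ successes.

The likelihood ratio of the transcript under $\theta'$ is $\prod_i(1+\xi_i)$, where $\xi_i=-\tau$ on a success and $\xi_i=\tau w_i/(1-w_i)\le\nu w_i$ on a failure. The $\xi_i$ are martingale differences bounded by $\nu$, with conditional variances at most $2\nu^2w_i$.

The process $\exp\sum_i(w_i/2-I_i)$ is a supermartingale. Hence $\sum_iw_i\le2(n+\lambda)$ except with probability $e^{-\lambda}$. Together with Freedman's inequality, this shows that, except with probability $2e^{-\lambda}$,
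$$\sum_i\ln(1+\xi_i)\ge\sum_i(\xi_i-\xi_i^2)\ge-4\nu\sqrt{\lambda(n+\lambda)}-3\nu^2(n+\lambda)\ge-\varepsilon.$$
Thus $\Pr_{\theta'}[S\to v]\ge(1-\varepsilon)\Pr_\theta[S\to v]-2e^{-\lambda}$. Monotonicity gives $\Pr_{\theta'}[S\to v]\le\Pr_\theta[S\to v]$. Adding the error of the first step completes the proof. ∎

## VI. Final Procedure

The platform runs Algorithm 1 for its tasks and keeps their version trees. It serves requests by scanning or, for product-form tasks, by Lemma 7. For one-parameter tasks it instead runs Algorithm 1 on *basic tasks*. A basic task has a parameter in $\Theta$, quality one on a single sub-area, and quality zero elsewhere.

**Theorem 3 (Main Theorem).** *On any directed network with qualities in $[0,1]$, an $(\varepsilon,\zeta,\delta)$-oracle can be built within the following times:*

* *(a) $\tilde O(n_T(n+m)\varepsilon^{-2})$ for arbitrary tasks;*
* *(b) $\tilde O(n\sqrt{n_TM}\,\varepsilon^{-3})$ for product-form tasks;*
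* *(c) $\tilde O(n_A\sqrt n(n+m)\varepsilon^{-3})$ for all one-parameter tasks with given tie strengths and sub-areas.*

*A query on $S$ takes $\tilde O(|S|\varepsilon^{-2})$ time in (a) and (b), and $\tilde O(n_A|S|\varepsilon^{-2})$ time in (c).*

*Proof.* Part (a) is Lemma 5 with scanning. Part (b) combines Lemmas 5 and 7 with $N=\tilde O(\varepsilon^{-2})$.

For (c), apply Lemma 8 with errors $\varepsilon/3$ and $\zeta/3$. Use (a) to build an $(\varepsilon/3,\zeta/(3n_A),\delta/n_A)$-oracle for the $n_A|\Theta|$ basic tasks. After rounding its parameter, any task's value is a combination of $n_A$ basic values with coefficients in $[0,1]$. Return the same combination of their estimates. The rounding and estimation errors total at most $\varepsilon\sigma_j(S)+\zeta$. ∎

**Corollary 1 (All-pairs reliability).** *Fix $c>0$. In any directed network with independent edges, all probabilities $\Pr[u\to v]\ge n^{-c}$ can be approximated simultaneously within a factor $1\pm\varepsilon$, with probability at least $1-1/n$, in $\tilde O(n^{2.686}\varepsilon^{-3})$ time.*

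*Proof.* Use one task for each target $v$, with quality one at $v$ and zero elsewhere. Apply Theorem 3(b) with parameters $(\varepsilon/2,\varepsilon n^{-c}/2,n^{-3})$ and query all singletons. ∎

**Corollary 2 (MT-DM).** *Suppose costs and bids lie in $[D/K,\alpha D]$ with $K\le n$, claimed task sets are truthful, and $\mathrm{OPT}\ge n^{-c}$. There is a universally truthful and individually rational auction whose winning bids total at most $D$, and whose ratio is $1-1/e-\alpha-\varepsilon$ with probability at least $1-\delta$. Including payments, its running time is*
$$\tilde O\big(K^5\varepsilon^{-3}n\sqrt{n_TM}\big)$$
*for product-form tasks, and*
$$\tilde O\big(K^5\varepsilon^{-3}n_A(\sqrt n(n+m)+B)\big)$$
*for one-parameter tasks.*

*Proof.* The mechanism of Section IV builds $K$ oracles with relative error $\varepsilon/(8K)$, and makes $O(K^2B)$ queries of size at most $K$. Apply Theorem 3 and Lemmas 1 and 2. For the first time bound, use $B\le nn_T\le n\sqrt{n_TM}$. ∎

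## VII. Conclusion & Future Work

For product-form tasks on a dense network, diffusion values down to any fixed inverse polynomial can be estimated in less time than it takes to write the multi-layer graph. For one-parameter tasks, preprocessing is independent of the number of tasks.

These are asymptotic results, and we report no experiments. The auction bounds the winning bids rather than the payments, and its speedup requires small $K$. Three questions remain open: whether the exponent $2.686$ can be lowered to that of matrix multiplication, whether the factor $\sqrt n$ in Theorem 3(c) can be removed, and whether all-pairs reliability is subcubic for exponentially small values.
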